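# Stochastic Broadcast Control of Multi-Agent Swarms without a Connectivity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Segall–Bruckstein model, in which $n$ planar agents with visibility range $R$ follow a linear gathering rule, and a random set of leaders adds a broadcast velocity $u$. The swarm is known to align along $u$ if its visibility graph is fixed and connected. We remove this hypothesis. Suppose that the leaders are redrawn independently and symmetrically in each time interval, and that the commands, chosen independently of the leaders, keep including short steps in non-parallel directions. Then, from every initial configuration, the graph almost surely becomes complete and stays complete, provided that $|u|\le 2R$ for uniform influence or $|u|\le\frac{n}{n-1}R$ for scaled influence. For i.i.d. commands both bounds are sharp. We also prove two deterministic results. With uniform influence, constant $u$ and constant leaders, every trajectory converges to a collection of rigid moving lines. For both influence models, if each agent initially fails to see at most $f<n/3$ others, an explicit bound on $|u|$ preserves all links, whichever agents lead.

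## 1 Introduction

A controller steers a swarm by broadcasting a velocity that only some of the agents detect. The others are pulled along by their neighbors. Segall and Bruckstein [1] proved that, on a fixed connected visibility graph, the agents asymptotically form a line in the broadcast direction and move with a common velocity. The graph, however, depends on the positions. They showed that a bound on the command keeps a complete graph complete. For incomplete graphs their conditions depend on the detailed topology, although their simulations with $|u|<R$ always ended in a complete graph.

We show that random changes of leaders create connectivity, so that it need not be assumed. Under assumptions (B1)–(B3) below and a bound on $|u|$, the graph almost surely becomes complete from any initial configuration. The alignment law of [1] then holds in all but finitely many time intervals. The table compares the bounds on $|u|$.

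| Initial graph | Conclusion | Uniform | Scaled |
|---|---|---|---|
| Complete [1] | stays complete | $nR$ | $\frac{n}{n-1}R$ |
| At most $f<n/3$ non-neighbors per agent (Theorem 2) | loses no link and becomes complete | $(n-3f)R$ | $\frac{n-3f}{n-1-f}R$ |
| Arbitrary, under (B1)–(B3) (Theorem 3) | almost surely becomes and stays complete | $2R$ | $\frac{n}{n-1}R$ |

### 1.1 Statement of problem

There are $n\ge2$ agents with positions $p_i\in\mathbb R^2$ and distances $\delta_{ij}=|p_i-p_j|$. The *visibility graph* $G(t)$ links $i$ and $j$ when $\delta_{ij}(t)<R$. A set of agents is a *clique* if all its pairs are linked. It is *isolated* if its distance from the other agents exceeds $R$.

Time is divided into intervals $[t_k,t_{k+1})$ of length $\tau_k$, with $t_0=0$. In interval $k$ the command is $u_k$ and the set of leaders is $N^l_k$. We call $w_k=\tau_ku_k$ the *step*. We set $b_i=1$ while $i$ is a leader and $b_i=0$ otherwise.

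The stochastic results use the following assumptions.

- **(B1)** The pairs $(\tau_k,u_k)$ are independent, with $0<\tau_k\le\bar\tau$ and $|u_k|\le U$. They may be deterministic.
- **(B2)** The sets $N^l_k$ are i.i.d. and independent of these pairs. Their law is invariant under relabeling and gives every nonempty set probability at least $q>0$.
- **(B3)** There are $\theta,\kappa\in(0,1]$ and an integer $M$ with the following property, where $h=\theta R/8$. For every $k$ and every unit vector $e$ there is an index $\ell\in[k,k+M)$ such that, with probability at least $\kappa$,
$$|w_\ell\cdot e|\ge\theta|w_\ell|,\qquad \kappa\le|w_\ell|\le h,\qquad \tau_\ell\min\{nR,\,4n^n|w_\ell|\}\le h. \tag{1}$$

Assumption (B2) holds if the agents detect the signal independently with a common probability in $(0,1)$, also after conditioning on at least one detection. Assumption (B3) holds in each of these cases:

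1. The period is fixed, and the commands are i.i.d. uniform on a disc or rectangle centered at the origin.
2. The commands are i.i.d. and not confined to a line through the origin. The durations are i.i.d., independent of the commands, and can be arbitrarily small.
3. The commands are prescribed, $\inf|u_k|>0$, and any $M$ consecutive ones include two whose lines form an angle of at least $2\arcsin\theta$. The period is fixed and at most $h/\max\{nR,U\}$.

Some condition of this kind is necessary. If all commands are parallel, two agents with transverse offset greater than $R$ never meet. If every step is $(4R,0)$ or $(0,4R)$, two agents with offset $(2R,2R)$ never meet. Note also that (B1) and (B3) imply $t_k\to\infty$ almost surely.

### 1.2 The dynamics of the agents

The agents obey
$$\dot p_i=F_i+b_iu,\qquad F_i=\sum_j\sigma_{ji}(t)(p_j-p_i). \tag{2}$$
On a graph with degrees $d_i$, the influence $\sigma_{ji}$ is zero unless $i$ and $j$ are linked. For linked agents it equals $1$ in the **uniform** model and $1/d_i$ in the **scaled** model.

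The right side of (2) is discontinuous at $\delta_{ij}=R$. Call a graph *admissible* if it contains all pairs with $\delta_{ij}<R$ and no pair with $\delta_{ij}>R$. A *trajectory* is a locally absolutely continuous function satisfying (2) almost everywhere, with $\sigma(t)$ a measurable convex combination of the influence matrices of admissible graphs. This includes sliding motions, as well as solutions under either convention at distance exactly $R$. Trajectories exist for all time by the standard theorem for bounded upper semicontinuous differential inclusions with compact convex values [14]. In both models,
$$\sigma_{ij}\le n\sigma_{ji},\qquad \sum_j\sigma_{ji}\le n,\qquad |F_i|\le nR. \tag{3}$$

We do not assume uniqueness. In the stochastic results we require only that the trajectory not anticipate the future. That is, there is a filtration $(\mathcal F_k)$ such that the motion up to $t_k$ and the data of intervals before $k$ are $\mathcal F_k$-measurable, while the remaining data are independent of $\mathcal F_k$.

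Differential relations are meant almost everywhere. We often use the fact that two absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide.

### 1.3 Literature survey and contribution

The related work falls into four groups.

1. **Broadcast guidance.** The model comes from [1]. It was extended to cyclic pursuit in [2], and [3] is a survey. The alignment formulas of [1] are derived for a fixed graph. Theorems 1 and 3 below concern the graph generated by the motion.

2. **Connectivity maintenance.** Gustavi et al. [4] give conditions for networks with designated leaders. Boskos and Dimarogonas [5] design feedback laws that preserve links under bounded inputs. We keep the linear rule and allow arbitrary leaders. Theorem 2 uses the method of differentiating link lengths, as in [1, 4]. Under its hypothesis, the link criterion of [1] yields the bound $(n-4f-4)R$, for uniform influence only. We obtain the optimal coefficient $3$, cover scaled influence, and prove that the graph becomes complete.

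3. **Bounded confidence without input.** For $u=0$, (2) is the continuous-time Hegselmann–Krause model, whose convergence to clusters is known [6, 7, 8]. Theorem 1 allows a constant input, under which relative positions can be unbounded. The sorted sum in Lemma 5 adapts an idea of Hendrickx and Tsitsiklis [7].

4. **Gathering by noise.** This is the work closest to Theorem 3. Wang et al. [9] observed that recurrence should make noisy clusters merge in dimensions one and two. For the discrete-time model with independent noise at each agent, Su et al. proved almost sure synchronization on the line [10] and in the plane [11]. From [10] we take the plan of alternating the formation of cliques with random-walk phases.

   Those results do not cover (2). Our agents receive either one common vector or nothing, that vector may be prescribed and time dependent, and links change while the input is held. The threshold is also of a different kind. In [10] it is the amplitude that a gathered group can withstand. For uniform influence that amplitude is $nR$, whereas we show that the threshold for gathering is $2R$.

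### 1.4 Paper outline

Section 2 treats a single time interval. Section 3 treats multiple intervals: link preservation in Section 3.1, the main theorem in Section 3.2, and its sharpness in Section 3.3. Section 4 concludes. The appendices contain a cited inequality and two random-walk estimates.

## 2 Group dynamics in a single time interval

In this section the influence is uniform, so $\sigma$ is symmetric. We first allow arbitrary constant drifts, $\dot p_i=F_i+g_i$, and regard $p$ and $g$ as vectors in $\mathbb R^{2n}$. Define
$$W(p)=\frac12\sum_{i<j}\min\{\delta_{ij}^2,R^2\}-g\cdot p .$$

**Lemma 1.** *Every trajectory satisfies $\dot W=-|\dot p|^2$ and $|p\cdot\dot p+W|\le n^2R^2$.*

*Proof:* Almost everywhere on $\{t:\delta_{ij}=R\}$, both $\delta_{ij}^2$ and $\min\{\delta_{ij}^2,R^2\}$ have derivative zero. Hence $\frac d{dt}\min\{\delta_{ij}^2,R^2\}=\sigma_{ij}\frac d{dt}\delta_{ij}^2$, and summation gives the first claim. The second follows from $p\cdot\dot p=g\cdot p-\sum_{i<j}\sigma_{ij}\delta_{ij}^2$. qed

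### 2.1 Asymptotic velocities

The next argument is analogous to the propagation estimates of many-body scattering [12].

**Lemma 2.** *The limit of $p(t)/t$ as $t\to\infty$ exists.*

*Proof:* Put $v=p/t$. For $t\ge1$, the quantities $\dot p$, $v$ and $W/t$ are bounded. By Lemma 1,
$$\frac d{dt}\left(\frac Wt+\frac{|v|^2}2\right)=-\frac{|\dot p-v|^2}t-\frac{W+p\cdot\dot p}{t^2},$$
and the last term is integrable. Thus $\int_1^\infty|\dot p-v|^2\,dt/t<\infty$.

Let $P_t$ be the orthogonal projection that averages over each component of the graph $\{\delta_{ij}(t)\le R\}$. Symmetry gives $P_t\dot p=P_tg$. This vector belongs to the finite set $\mathcal V$ obtained by averaging $g$ over the blocks of each partition of the agents. Components have diameter at most $nR$, so $|v-P_tv|=O(1/t)$. Therefore
$$\operatorname{dist}(v,\mathcal V)\le|\dot p-v|+O(1/t).$$

As a function of $\ln t$, this distance is square integrable. It is also Lipschitz, because $t\dot v=\dot p-v$ is bounded. Hence it tends to zero. Since $v$ is continuous and $\mathcal V$ is finite, $v$ converges. qed

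### 2.2 Asymptotic deviations

**Lemma 3.** *If $p(t)/t\to0$, then $\int_0^\infty|\dot p|\,dt<\infty$.*

*Proof:* We first bound $W$ from below, by a version of Levine's concavity argument [13]. The function $\omega=-W-n^2R^2$ is non-decreasing. Suppose it becomes positive. From then on, $\rho=|p|$ satisfies
$$\rho\dot\rho\ge\omega>0,\qquad \dot\omega=|\dot p|^2\ge\dot\rho^2\ge\dot\rho\,\omega/\rho .$$
So $\omega/\rho$ is non-decreasing, and $\dot\rho\ge\omega/\rho$ stays above a positive constant. This contradicts $p/t\to0$. Thus $W$ decreases to a finite limit $W_\infty$, and $\int|\dot p|^2<\infty$. If the limit is attained, the motion stops, so assume that $W>W_\infty$ throughout.

Choose $\eta>0$ smaller than the norm of every nonzero element of $\mathcal V$. The times with $|\dot p|\ge\eta$ contribute at most $\eta^{-1}\int|\dot p|^2$ to the length of the trajectory.

At the other times $|P_tg|=|P_t\dot p|<\eta$, so $P_tg=0$. The drifts therefore sum to zero on every component. Translate the components separately into a fixed bounded set, keeping them more than $R$ apart. The resulting configuration $p'$ has $W(p')=W(p)$ and the same admissible graphs as $p$.

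We have $W=\min_HW_H$, where $H$ ranges over all graphs and
$$W_H=\frac12\sum_{ij\in H}\delta_{ij}^2+\frac12\sum_{ij\notin H}R^2-g\cdot p .$$
The minimizing graphs are exactly the admissible ones, and for them $\nabla W_H(p')=\nabla W_H(p)$. Hence $-\dot p$ lies in the Clarke subdifferential of $W$ at $p'$. For large $t$, Appendix A gives $\psi'(W-W_\infty)|\dot p|\ge1$, and so
$$|\dot p|\le\psi'(W-W_\infty)|\dot p|^2=-\frac d{dt}\psi(W-W_\infty).$$
The right side is non-negative and integrable at infinity. qed

These lemmas give alignment with no assumption on the graph.

**Theorem 1.** *Let the influence be uniform, and let $u$ and the leader set $N^l$ be constant on $[0,\infty)$. For every trajectory there is a partition of the agents into groups with the following properties.*

*a) For each group $S$, with $\beta_S=|S\cap N^l|/|S|$, there are $\alpha_S\in\mathbb R^2$ and numbers $\gamma_i$ summing to zero over $S$ such that*
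$$p_i(t)=\alpha_S+\beta_Sut+\gamma_iu+o(1),\qquad \int_0^\infty|\dot p_i-\beta_Su|\,dt<\infty\qquad(i\in S).$$

*b) Agents of different groups are linked for only a finite total time.*

*c) If $G(t)$ is connected for an infinite total time, there is a single group, and $\alpha_S$ is the average of the initial positions.*

*Proof:* Take $g_i=b_iu$, and let $v_i=\lim p_i/t$. The set of all agents with a given value of $v_i$ is eventually isolated. Apply Lemma 3 to this set in the frame moving with velocity $v_i$. We obtain $\int|\dot p_i-v_i|<\infty$, so $p_i^*=\lim(p_i-v_it)$ exists.

Join $i$ and $j$ if $\int_0^\infty\sigma_{ij}=\infty$, and let the groups be the components of this graph. Then b) holds, and $v_i$ is constant on each group. Summing (2) over a group $S$ shows that $\sum_{i\in S}\dot p_i-|S\cap N^l|u$ is integrable. Hence $v_i=\beta_Su$.

For any $e\perp u$, the coordinates $y_i=e\cdot p_i$ converge to $e\cdot p_i^*$ and satisfy
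$$\frac d{dt}\frac12\sum_iy_i^2=-\sum_{i<j}\sigma_{ij}(y_i-y_j)^2 .$$
The right side is therefore integrable, so joined agents have $e\cdot p_i^*=e\cdot p_j^*$. This proves a), with $\alpha_S$ the average of the $p_i^*$ over $S$.

Under the hypothesis of c), part b) allows only one group. The centroid of the swarm moves with velocity exactly $|N^l|u/n$, which identifies $\alpha_S$. qed

## 3 Multiple time intervals

From now on both influence models are considered.

### 3.1 Conditions for never losing friends

For an integer $0\le f<n/3$, put
$$\lambda_f=n-3f\quad\text{(uniform)},\qquad \lambda_f=\frac{n-3f}{n-1-f}\quad\text{(scaled)}.$$

**Theorem 2.** *Suppose that in $G(0)$ each agent is linked to all but at most $f<n/3$ of the others. Let the leaders and the command vary arbitrarily, with $|u|\le\lambda_fR$.*

*a) No link of $G(0)$ is ever lost.*

*b) The graph is complete from some finite time on.*

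*c) For $f\ge1$, statement a) becomes false if $\lambda_f$ is replaced by any number larger than $\lambda_{f-1}$.*

*Proof:* a) Let $m(t)$ be the largest length of a link of $G(0)$. Any two closed neighborhoods in $G(0)$ share at least $n-2f\ge1$ agents, so the swarm has diameter at most $2m$.

Suppose that $0<m<R$ and that the link $ij$ attains $m$. Put $e=(p_i-p_j)/m$ and $\xi_k=e\cdot(p_k-p_j)$. All $\xi_k$ lie in an interval $[-y,m+x]$ with $x,y\ge0$ and $x+y\le m$. We claim that
$$e\cdot(F_i-F_j)\le-\lambda_fm. \tag{4}$$
By convexity it suffices to consider a single admissible graph, which necessarily contains $G(0)$. Among the agents other than $i$ and $j$, let $c$ be linked to both, $a$ to $i$ only, and $a'$ to $j$ only. Then $a,a'\le f$ and $c+2\ge n-2f$.

*Uniform influence.* The left side of (4) is at most
$$-(c+2)m+ax+a'y\le-(n-3f)m.$$

*Scaled influence.* By symmetry assume $d_i\ge d_j$. The left side of (4) equals $-m+\mathbb E(\xi_I-\xi_J)$, where $I$ and $J$ are uniformly chosen neighbors of $i$ and $j$. Couple them by assigning mass $1/d_i$ to $(I,J)=(k,k)$ for each common neighbor $k$, and mass $1/d_i$ to $(j,i)$. On the remaining mass $a/d_i$, use $\xi_I-\xi_J\le2m$. This gives the bound $-m+(2a-1)m/d_i$. For $f=0$ it equals $-nm/(n-1)$. For $f\ge1$ it is at most
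$$-m+\frac{2f-1}{n-1-f}\,m=-\lambda_fm.$$

Thus $\dot m\le\lambda_f(R-m)$ as long as $m<R$. Hence $R-m(t)\ge e^{-\lambda_ft}(R-m(0))>0$ for all $t$.

b) We may assume $f\ge1$. Take a pair attaining the diameter $\Delta$, and project onto the line through it. No gathering term increases the distance of this pair. Each of the at least $n-2f$ agents in both closed neighborhoods contributes at most $-\Delta$ in the uniform model, and at most $-\Delta/(n-1)$ in the scaled model. So
$$\dot\Delta\le-\lambda'\Delta+\lambda_fR,$$
where $\lambda'=n-2f$ or $(n-2f)/(n-1)$, respectively. In both cases $\lambda'>\lambda_f$, so $\limsup\Delta<R$.

c) On a line, place $j$ at $0$, $i$ at $m$, $n-2f$ agents at $m/2$, and $f-1$ agents at each of $-m/2$ and $3m/2$. For $m$ slightly below $R$, each agent misses at most $f$ others. Let $i$ be the only leader, and let $u$ point from $j$ to $i$. Initially $\dot\delta_{ij}=|u|-\lambda_{f-1}m$. The other links of length $m$ are shrinking, and all remaining distances are bounded away from $R$. If $|u|>\lambda_{f-1}R$ and $m$ is close enough to $R$, the link $ij$ is lost. qed

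The case $f=0$ is the result of [1]. Its least favorable bound over clique sizes $2,\dots,n$ is
$$U_*=2R\quad\text{(uniform)},\qquad U_*=\frac n{n-1}R\quad\text{(scaled)}.$$

**Lemma 4.** *If $|u|\le U_*$, a clique $S$ remains a clique as long as it is isolated. During that time its centroid has velocity $\frac{|S\cap N^l|}{|S|}u$.*

*Proof:* A singleton is trivial. Otherwise apply Theorem 2a to $S$ with $f=0$. Inside an isolated clique the influences are symmetric in both models, so the gathering terms sum to zero. qed

### 3.2 Conditions for reaching a complete graph

Under (B1), an agent moves at most $s=\bar\tau(nR+U)$ during one interval.

#### 3.2.1 Gathering a group of bounded diameter

We need a quantity that measures progress however the links change. Let $S$ be an isolated set, and let $o(t)$ be a Lipschitz reference point. Arrange the numbers $r_j=|p_j-o|^2$, $j\in S$, as $r_{(1)}\ge r_{(2)}\ge\cdots$, and put
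$$\Phi=\sum_{a=1}^{|S|}n^{-a}r_{(a)}.$$

**Lemma 5.** *Let $i\in S$. Suppose that $b_ju=\dot o$ for all other $j\in S$, and put $v=b_iu-\dot o$. Then*
$$\dot\Phi\le-n^{-n-1}|F_i|^2+2c_i\,(p_i-o)\cdot v,\qquad\text{where } n^{-n}\le c_i(t)\le 1/n .$$

*Proof:* Let $c_j=n^{-a}$ when $j$ has rank $a$, with ties broken by label. Then $\dot\Phi=\sum_jc_j\dot r_j$, and
$$\dot r_j=\sum_k\sigma_{kj}\,(r_k-r_j-\delta_{jk}^2)+2(p_j-o)\cdot(b_ju-\dot o).$$
Suppose that $j$ ranks before $k$. The terms of $\dot\Phi$ involving $r_k-r_j$ combine into $(c_j\sigma_{kj}-c_k\sigma_{jk})(r_k-r_j)$. This is non-positive, by $c_j\ge nc_k$ and (3). Of the terms containing squared distances, keep only those of agent $i$. By Cauchy–Schwarz and (3), $\sum_k\sigma_{ki}\delta_{ik}^2\ge|F_i|^2/n$. qed

**Lemma 6.** *Assume (B1)–(B3) and $U\le U_*$. For every $K$ there are an integer $T(K)$ and $\varepsilon(K)>0$ with the following property. Suppose that at time $t_k$ a set $S$ has diameter at most $K$ and distance greater than $R+2sT(K)$ from the other agents. Then, given $\mathcal F_k$, it is a clique at time $t_{k+T(K)}$ with probability at least $\varepsilon(K)$.*

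*Proof:* The set stays isolated throughout these intervals. Start with $o$ at a member of $S$, so that $\Phi\le K^2$. We describe a favorable course of events in rounds.

If $|p_i-o|<R/2$ for all $i\in S$ at the start of a round, then $S$ is a clique and we stop. Otherwise choose $i$ such that $y=p_i-o$ has length at least $R/2$. Let $e$ be its current direction. Take the first index $\ell$ supplied by (B3) for $e$ and the current interval.

*Waiting.* In the intervals of the round before $\ell$, require all agents to be leaders, and set $\dot o=u$. Then $\dot y=F_i$, and $\Phi$ does not increase. If $\int|F_i|$ over this period exceeds $h$, end the round. By Lemma 5 and Cauchy–Schwarz, $\Phi$ has then fallen by at least $n^{-n-1}h^2/(M\bar\tau)$.

*Pushing.* Otherwise require (1) in interval $\ell$, together with the following leaders:

- If $u_\ell\cdot e<0$, only $i$ leads, and we set $\dot o=0$.
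- If $u_\ell\cdot e>0$, all agents except $i$ lead, and we set $\dot o=u_\ell$.

In either case Lemma 5 applies with $v=\pm u_\ell$ and $v\cdot e\le-\theta|v|$. The value of $y$ at the start of the round satisfies $y\cdot v\le-4h|v|$. Let $A$ be the integral of $|F_i|$ over interval $\ell$. During the whole round $y$ moves by at most $h+|w_\ell|+A\le2h+A$. Hence, throughout interval $\ell$,
$$y\cdot v\le(A-2h)|v|.$$

If $A\le h$, then $\Phi$ falls by at least $2n^{-n}h\kappa$. If $A>h$, then $nR\tau_\ell>h$ by (3), so (1) gives $4n^n|w_\ell|\tau_\ell\le h<A$. The change of $\Phi$ is then at most
$$-\frac{A^2}{n^{n+1}\tau_\ell}+\frac{2|w_\ell|A}{n}\le-\frac{A^2}{2n^{n+1}\tau_\ell}\le-\frac{h^2}{2n^{n+1}\bar\tau}.$$

Every round thus lowers $\Phi$ by at least a fixed $\varepsilon_0>0$. It lasts at most $M$ intervals, and its requirements are met with conditional probability at least $\kappa q^M$. Since $\Phi\ge0$, we stop before completing $J=\lfloor K^2/\varepsilon_0\rfloor+1$ rounds. After that, Lemma 4 keeps $S$ a clique. Take $T(K)=JM$ and $\varepsilon(K)=(\kappa q^M)^J$. qed

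#### 3.2.2 Arbitrary initial configurations

**Theorem 3.** *Assume (B1)–(B3), with $U\le2R$ for uniform influence or $U\le\frac n{n-1}R$ for scaled influence. For every initial configuration, there is almost surely a finite index $k^*$ such that:*

*a) $G(t)$ is complete for all $t\ge t_{k^*}$.*

*b) For $k\ge k^*$ and $t\in[t_k,t_{k+1})$, with $\beta_k=|N_k^l|/n$ and $\bar p$ the centroid,*
$$\left|p_i(t)-\bar p(t_k)-\beta_ku_k(t-t_k)-\frac{b_i-\beta_k}{\lambda_0}u_k\right|\le2Re^{-\lambda_0(t-t_k)} .$$

*Proof:* a) Let $\mathcal A$ be the event that some $G(t_k)$ is complete. By Lemma 4 it suffices to prove $\mathbb P(\mathcal A)=1$.

Say that a configuration has *type* $(m,K)$ if it can be partitioned into $m$ nonempty sets of diameter at most $K$. We show by induction on $m$ that there is $\varepsilon_{m,K}>0$ such that, for every $k$,
$$\mathbb P(\mathcal A\mid\mathcal F_k)\ge\varepsilon_{m,K}\quad\text{whenever }p(t_k)\text{ has type }(m,K). \tag{5}$$
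Since the constant does not depend on $k$, (5) then also holds at stopping indices. The case $m=1$ is Lemma 6.

Let $m\ge2$, and let $S_1,\dots,S_m$ be the partition. Define recursively
$$K_1=K,\qquad T_a=T(K_a),\qquad K_{a+1}=K_a+2sT_a,$$
and put $T=T_1+\dots+T_m$.

If two of the sets are within distance $R+2sT$, the configuration has type $(m-1,\,2K+R+2sT)$, and the induction hypothesis applies. Otherwise all the sets stay isolated for $T$ intervals. Apply Lemma 6 to them one after another, noting that $S_a$ has diameter at most $K_a$ when its turn comes. By Lemma 4, all of them are cliques at $t_{k+T}$ with probability at least $\prod_a\varepsilon(K_a)$.

On this event, let $\nu\ge k+T$ be the first index at which two of the sets are within distance $R+2s$, possibly $\nu=\infty$. The sets remain isolated cliques up to $t_\nu$. Until then, the difference of the centroids of $S_1$ and $S_2$ coincides with the walk $Z$ that starts from this difference at index $k+T$ and has increments
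$$X_\ell=\left(\frac{|S_1\cap N^l_\ell|}{|S_1|}-\frac{|S_2\cap N^l_\ell|}{|S_2|}\right)w_\ell .$$

These increments are independent, bounded by $s$, and independent of $\mathcal F_{k+T}$. By (B2), the scalar factor has mean zero and equals $1$ with probability at least $q$. By (B3), the covariances of any $M$ consecutive increments sum to at least $q\theta^2\kappa^3I$. Lemma 8b in Appendix B shows that $Z$ visits the disc $\{|z|\le K_0\}$ with probability at least $c_0>0$. Neither constant depends on $k$ or on the starting point.

On this further event, stop at the visit or at $\nu$, whichever comes first. The configuration then has type $(m-1,\,3R+2s+K_0)$. The induction hypothesis now gives (5).

Every configuration has type $(n,0)$, so $\mathbb P(\mathcal A\mid\mathcal F_k)\ge\varepsilon_{n,0}$ for all $k$. By Lévy's zero–one law the left side converges to the indicator of $\mathcal A$. Hence $\mathbb P(\mathcal A)=1$.

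b) On a complete graph, $\dot p_i=\lambda_0(\bar p-p_i)+b_iu_k$ and $\dot{\bar p}=\beta_ku_k$. The vector $p_i-\bar p-(b_i-\beta_k)u_k/\lambda_0$ therefore decays at rate $\lambda_0$. At $t_k$ its norm is at most $R+U/\lambda_0\le2R$. qed

### 3.3 Sharpness of the bounds on $|u|$

In this section we assume (B1)–(B3), that the pairs $(\tau_k,u_k)$ are i.i.d., and that $\mathbb P(|u_0|>U_*)>0$. Choose a unit vector $e$ and $\eta>0$ such that the event
$$u_k\cdot e\ge U_*+\eta,\qquad\tau_k\ge\eta$$
has positive probability. Call an interval *separating for $i$* if this event occurs and $i$ is the only leader.

Consider first uniform influence and $n\ge3$. For an isolated pair, $z=p_i-p_j$ satisfies $\dot z=-2\sigma_{ij}z+(b_i-b_j)u$. A separating interval therefore raises $z\cdot e$ by at least $\eta^2$. So pairs break up, and we shall show that they do so too quickly to collect a third agent.

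The matrix $\Sigma=\mathbb E\,w_0w_0^T$ is positive definite by (B3). Put
$$\|z\|=|\Sigma^{-1/2}z|,\qquad \phi(z)=\|z\|^{a},\qquad a=1/10 .$$
The increment $X=(b_i-b_j)w_0$ is bounded, has mean zero, and has covariance $c\Sigma$ with $c>0$. In the plane the Laplacian of $|x|^a$ is $a^2|x|^{a-2}$. Taylor's formula gives
$$\mathbb E\phi(z+X)-\phi(z)=\tfrac12ca^2\|z\|^{a-2}+O(\|z\|^{a-3}).$$
We can therefore fix $K$ such that
$$\|z\|>K\quad\Longrightarrow\quad|z|>R+2s\ \text{ and }\ \mathbb E\phi(z+X)\ge\phi(z). \tag{6}$$

Call interval $k$ *busy* if $\|p_i(t_k)-p_j(t_k)\|\le K$ for some pair. In any other interval no agents interact. Given $\Lambda$, let $\nu$ be the first index $k$ such that some three agents have diameter at most $\Lambda$ at $t_k$. Let $B_T$ be the number of busy intervals with $k<\min\{T,\nu\}$.

**Lemma 7.** *For uniform influence and $n\ge3$, there are $\Lambda\ge2R+2s$ and $C$, independent of the initial configuration, such that $\mathbb EB_T\le CT^{1/10}$ for all integers $T\ge1$.*

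*Proof:* Take $\Lambda$ large. The constants $C$ below do not depend on $\Lambda$, on $T$, or on the initial configuration. Fix a pair, and put $z_k=p_i(t_k)-p_j(t_k)$ and $T'=\min\{T,\nu\}$.

An *encounter* begins when $\|z_k\|\le K$ and ends at the first later index with $\|z_k\|\ge2K$. The next encounter begins at the next return to $\|z_k\|\le K$. Let $Y$ be the number of encounters that have ended by index $T'$.

In an interval $k<\nu$ belonging to an encounter, the pair is isolated. Indeed, a third agent within $R+2s$ of it at $t_k$ would give a triple of diameter at most $\Lambda$. A fixed number of consecutive separating intervals therefore ends the encounter, unless $\nu$ comes first. So the part of an encounter preceding $\nu$ has conditional expected length at most $C$, given the history at its start. At most $Y+1$ encounters begin before $T'$, and hence
$$\mathbb E\,\#\{k<T':\|z_k\|\le K\}\le C(1+\mathbb EY). \tag{7}$$

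To bound $\mathbb EY$ we follow $\phi(z_k)$. A finished encounter raises it by at least $(2^a-1)K^a$. An unfinished one lowers it by at most $K^a$. In an interval $k<\nu$ outside the encounters, write
$$z_{k+1}=z_k+(b_i-b_j)w_k+\int_{t_k}^{t_{k+1}}(F_i-F_j)\,dt .$$
The integral has norm at most $2s$. It vanishes unless a third agent is within $R+2s$ of $i$ or $j$ at $t_k$. In that case the interval is busy and $|z_k|>\Lambda-R-2s$, so the integral changes $\phi$ by at most $C\Lambda^{a-1}$. Summing over intervals and using (6), we obtain
$$\mathbb E[\phi(z_{T'})-\phi(z_0)]\ge(2^a-1)K^a\,\mathbb EY-K^a-C\Lambda^{a-1}\,\mathbb EB_T .$$

The left side is at most $CT^a$, because $\phi$ is subadditive and $|z_{T'}-z_0|\le2sT$. Insert the resulting bound on $\mathbb EY$ into (7), and sum over all pairs:
$$\mathbb EB_T\le CT^a+C\Lambda^{a-1}\,\mathbb EB_T .$$
Since $B_T\le T$, the last term can be absorbed once $C\Lambda^{a-1}\le1/2$. qed

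**Theorem 4.** *Assume (B1)–(B3), with i.i.d. pairs $(\tau_k,u_k)$ and $\mathbb P(|u_0|>U_*)>0$.*

*a) If the influence is scaled, or if $n=2$, then from every initial configuration the graph is almost surely incomplete at arbitrarily large times.*

*b) If the influence is uniform and $n\ge3$, then for every $\varepsilon>0$ there is $D$ with the following property. If all initial distances are at least $D$, then with probability at least $1-\varepsilon$ no component of $G(t)$ ever contains three agents.*

*Proof:* a) Here $U_*=\lambda_0R$. While the graph is complete, a separating interval for $i$ raises $(p_i-p_j)\cdot e$ by at least $\eta^2$. The graph cannot stay complete through more than $2R/\eta^2$ consecutive such intervals. Such runs almost surely occur infinitely often.

b) Apply Lemma 7 and Markov's inequality at $T=1,2,4,\dots$. Since $B_T$ is non-decreasing, there is $\rho$, independent of the initial configuration, such that with probability at least $1-\varepsilon/2$,
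$$B_k\le\rho k^{1/5}\quad\text{for all }k\ge1. \tag{8}$$

Let $\hat p_i(k)=p_i(0)+\sum_{\ell<k}\mathbf 1_{\{i\in N^l_\ell\}}w_\ell$ be the position that $i$ would have without interaction. For $k\le\nu$ we have $|p_i(t_k)-\hat p_i(k)|\le sB_k$. Suppose that (8) holds and $\nu=k\ge1$. Then some three distinct agents $i,j,j'$ satisfy
$$\big|\big(\hat p_j(k)-\hat p_i(k),\ \hat p_{j'}(k)-\hat p_i(k)\big)\big|\le2\Lambda+4s\rho k^{1/5}. \tag{9}$$

The vector in (9) is a random walk in $\mathbb R^4$ with bounded, centered, i.i.d. increments. Their covariance is
$$\operatorname{Cov}(b_j-b_i,\,b_{j'}-b_i)\otimes\Sigma .$$
It is positive definite, because $\{j\}$ and $\{j'\}$ are possible leader sets. By Lemma 8a, (9) has probability at most $Ck^{4/5}k^{-2}=Ck^{-6/5}$, where $C$ does not depend on $D$.

The speed bound gives $\nu\ge(D-\Lambda)/(2s)$. Summing over triples and over $k$,
$$\mathbb P(\nu<\infty)\le\frac\varepsilon2+C\sum_{k\ge(D-\Lambda)/(2s)}k^{-6/5},$$
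which is at most $\varepsilon$ for large $D$.

Finally, a component with at least three agents contains three of diameter at most $2R$. At the start of the current interval their diameter was at most $2R+2s\le\Lambda$. This is impossible when $\nu=\infty$. qed

Thus, for i.i.d. pairs satisfying (B1)–(B3), the conclusion of Theorem 3a holds for every initial configuration **if and only if** $|u_0|\le U_*$ almost surely.

## 4 Summary and directions for future research

Under (B1)–(B3) and $|u|\le U_*$, the swarm almost surely reaches a complete visibility graph from any initial configuration, and afterwards obeys the alignment law of [1] in every interval. Since $U_*>R$, this covers the range $|u|<R$ of the simulations in [1]. For scaled influence, the bound that preserves a complete graph also creates one. For uniform influence with $n\ge3$, the two bounds are $nR$ and $2R$.

Three questions remain open here.

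- Theorem 3 gives no bound on the gathering time, and its proof relies on planar recurrence, which is slow.
- Theorem 4b uses scattered initial positions. The threshold for uniform influence may be larger if only connected initial graphs are allowed.
- Theorem 1 relies on the gradient structure of uniform influence. We do not know whether a scaled swarm with constant input always settles into rigid formations.

## Appendix A. The Kurdyka–Łojasiewicz inequality

We use the following case of a theorem of Bolte, Daniilidis, Lewis and Shiota [15, Theorem 11 of the arXiv version].

*Let $W:\mathbb R^N\to\mathbb R$ be locally Lipschitz and semialgebraic, let $\mathcal B$ be a ball, and let $c\in\mathbb R$. There are $r>0$ and a continuous, strictly increasing function $\psi$ on $[0,r)$, of class $C^1$ on $(0,r)$ and with $\psi(0)=0$, such that*
$$\psi'(W(x)-c)\,|x^*|\ge1$$
*whenever $x\in\mathcal B$, $0<W(x)-c<r$, and $x^*$ lies in the Clarke subdifferential of $W$ at $x$.*

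For a minimum of finitely many $C^1$ functions, the Clarke subdifferential is the convex hull of the gradients of the functions attaining the minimum.

## Appendix B. About random walks

The following estimates are of a classical kind. We include a proof, by the Fourier and second moment methods, because our increments need not be identically distributed.

**Lemma 8.** *Let $X_1,X_2,\dots$ be independent centered vectors in $\mathbb R^d$ with $|X_\ell|\le L$. Suppose that the covariances of any $M$ consecutive ones sum to at least $\mu I$, where $\mu>0$. Put $Z_k=z+X_1+\dots+X_k$. There are positive constants $C,K_0,c_0$, depending only on $d,L,M,\mu$, such that:*

*a) $\mathbb P(|Z_k|\le r)\le Cr^dk^{-d/2}$ for all $r,k\ge1$.*

*b) If $d=2$, then $\mathbb P(|Z_k|\le K_0\text{ for some }k)\ge c_0$.*

*Proof:* Let $V_k$ be the covariance of $Z_k$. For $k\ge M$ its eigenvalues lie between $\mu k/(2M)$ and $L^2k$. Expanding the characteristic function of each increment gives
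$$\mathbb Ee^{\mathrm i\zeta\cdot(Z_k-z)}=\exp\left(-\tfrac12\zeta^TV_k\zeta\,\big(1+O(L|\zeta|)\big)\right),\qquad|\zeta|\le\zeta_0 .$$
Here $\zeta_0=\zeta_0(L)$ is chosen so that the error term has modulus at most $1/2$.

Let $\Psi$ be a Schwartz function whose Fourier transform is supported in $\{|\zeta|\le\zeta_0\}$. Use Fourier inversion and substitute $\zeta=V_k^{-1/2}\zeta'$. The integrand is dominated by a multiple of $e^{-|\zeta'|^2/4}$, so
$$|\mathbb E\Psi(Z_k)|\le C_\Psi k^{-d/2},\qquad \sqrt{\det V_k}\;\mathbb E\Psi(Z_k)\to(2\pi)^{-d/2}\int\Psi. \tag{10}$$
The bound is uniform in $z$, and the limit holds for each fixed $z$.

Fix a real Schwartz function $\chi$ with $\chi(0)\ne0$ and Fourier support in $\{|\zeta|\le\zeta_0/2\}$.

a) With $\Psi=\chi^2$, (10) bounds the probability of every ball of a fixed small radius by $Ck^{-d/2}$. A ball of radius $r$ is covered by $O(r^d)$ such balls.

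b) Take $\Psi(x)=(K_0^2-|x|^2)\chi(x)^2$, with $K_0\ge1$ so large that $\int\Psi>0$. This function is bounded above, and it is non-positive outside the disc of radius $K_0$. By (10), $\mathbb P(|Z_k|\le K_0)\ge c/k$ for all sufficiently large $k$, with $c>0$ independent of $z$.

Let $Y_N$ count the visits to the disc at indices $1,\dots,N$. Then $\mathbb EY_N\ge(c-o(1))\ln N$. Apply a) to the walk, and also to the walk restarted at each visit. This gives $\mathbb EY_N^2\le C'\ln^2N$ for $N\ge2$. By Cauchy–Schwarz,
$$\mathbb P(Y_N>0)\ge\frac{(\mathbb EY_N)^2}{\mathbb EY_N^2}\ge\frac{c^2}{C'}-o(1).$$
Let $N\to\infty$. qed
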